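# Graphical Model Selection for Gaussian Time Series with an Arbitrary Power Spectrum: The Dynamic Range Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover the conditional independence graph (CIG) of a stationary Gaussian vector process whose power spectrum is unknown and arbitrarily irregular. Only the *shape* of the spectral density matrix (SDM), meaning the SDM up to a scalar factor at each frequency, is assumed to be Lipschitz, with constant $L$. Let $p$ be the dimension, $\rho$ the minimum partial coherence, $B$ the dynamic range, and $W=L/\rho$. For bounded degree, $B\ge1/\rho$ and $W$ above an absolute constant, the minimax sample-size is of order
$$\frac{\log p}{\rho^2}+\frac{\sqrt{W\log p}}{\rho^2}+W\log B .$$
Below the last term, two different graphs can produce identically distributed data. If each edge is active at all frequencies and the SDM is well conditioned at each frequency, the dependence on $B$ disappears. The selection schemes use Hankel determinants of the data in place of sample variances.

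## 1. Introduction

The CIG of a stationary process $x[t]\in\mathbb R^p$ joins two components when they remain dependent given the trajectories of all the others [2]. Graphical model selection is the task of recovering this graph from $N$ consecutive samples.

Hannak, Jung and Goertz [1] asked how temporal correlation affects this task. Following [3], they showed that order $\rho^{-2}\log p$ samples are necessary. For white noise passed through a scalar filter, with a CIG of degree one, they gave the sufficient condition $N>32B^4\rho^{-2}\log(2p^2/\delta)$. They concluded that the smoothness of the SDM does not affect the sample-size in general. Their condition still depends on the filter through the dynamic range $B$, which is large whenever the spectrum has sharp peaks or deep troughs.

Other guarantees that we know of restrict the temporal dependence itself. The nonparametric schemes of [4, 5] need a smooth, bounded SDM, and [5] notes the discrepancy with [1]. The analysis in [6] treats blockwise i.i.d. data with bounded eigenvalues. Recent estimators of the inverse SDM assume summable or polynomially decaying dependence [7, 8]. Long memory is allowed in [9], at rates that deteriorate with the memory. The separable theory of [10] assumes bounded temporal eigenvalues. For i.i.d. data, in contrast, eigenvalue bounds are unnecessary [11]. Spectrum estimation has long used tapers against a large dynamic range [12], but we know of no published result on what that range must cost in model selection.

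Here we drop all regularity of the power spectrum and find the minimax sample-size jointly in $p$, $\rho$, $L$ and $B$. The process class contains both the smooth processes and the filtered white noise of [1]. Irregularity common to all components turns out to be free. Variation of the shape is not free, and it interacts with the dynamic range through the additive term $W\log B$.

Section 2 defines the process class. Section 3 states the necessary conditions, the selection scheme and the sufficient conditions. Section 4 contains the proofs.

**Notation.** We write $j=\sqrt{-1}$, $e_r$ for the $r$th unit vector, $Q_A$ for a principal submatrix, and $\psi(z)=\min(z^2,|z|)$. The letter $c$ and the symbol $O(\cdot)$ denote positive constants, which are absolute unless stated otherwise. The Fejér kernel is
$$F_D(\theta)=\Big(\frac{\sin\pi D\theta}{D\sin\pi\theta}\Big)^2=\frac1D\sum_{|m|<D}\Big(1-\frac{|m|}D\Big)e^{j2\pi m\theta}.$$
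Its $D$ translates by multiples of $1/D$ sum to one.

## 2. Problem Formulation

Let $x[t]\in\mathbb R^p$ be zero-mean, stationary and Gaussian, with autocorrelation function $R[m]=\int_0^1S(\theta)e^{j2\pi m\theta}d\theta$. The SDM $S$ is measurable and 1-periodic, with $S(-\theta)=\overline{S(\theta)}$. As in [1], assume
$$I\preceq S(\theta)\preceq BI .\tag{1}$$

For $Q\succ0$ put
$$\gamma_{rs}(Q)=\frac{(Q^{-1})_{rs}}{\sqrt{(Q^{-1})_{rr}(Q^{-1})_{ss}}}.$$
Distinct nodes $r,s$ are adjacent in the CIG unless the partial coherence $\gamma_{rs}(S(\theta))$ vanishes identically [2]. We require every neighborhood $\mathcal N(r)$ to have at most $d$ elements, and every edge to satisfy
$$\int_0^1|\gamma_{rs}(S(\theta))|^2d\theta\ge\rho^2 .\tag{2}$$

Let $\Delta(Q,Q')$ be the least $\epsilon$ with $e^{-\epsilon}Q\preceq Q'\preceq e^{\epsilon}Q$, and let $\bar\Delta(Q,Q')=\min_{a>0}\Delta(aQ,Q')$. Our only smoothness assumption is
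$$\bar\Delta\big(S(\theta),S(\theta')\big)\le L|\theta-\theta'| .\tag{3}$$
Multiplying $S$ by a positive scalar function does not affect (3). Thus (3) places no restriction on the power spectrum $\operatorname{tr}S(\theta)$, and $R[m]$ need not be summable.

The filtered white noise of [1] has $L=0$. A process satisfying (1) with $\sum_m|m|\,\|R[m]\|_2\le\mu$ has $L\le2\pi\mu$. Our sufficient conditions use (3) only for submatrices of size at most $2d+1$. They therefore apply with $L=2\pi(2d+1)\mu$ when $\mu$ is defined by the entrywise norm, as in [5].

Let $\mathcal M(p,d,\rho,L,B)$ be the class of processes of degree at most $d$ that satisfy (1)–(3). A selection scheme maps $N$ consecutive samples to a graph. Let $N^*$ be the least $N$ for which some scheme errs with probability at most $1/4$ on every process in $\mathcal M$. Throughout,
$$p\ge2,\qquad d\ge1,\qquad 0<\rho\le\tfrac1{50},\qquad B\ge50,\qquad W:=L/\rho .$$

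## 3. Main Results

### 3.1 Necessary Conditions for Reliable Selection

**Theorem 3.1.**

*(a) Suppose $W\ge3300$ and $N\le\lfloor W/3300\rfloor\,\lfloor\log_{16}(B/3)\rfloor$. Then two processes in $\mathcal M$ have different CIGs, the same power spectrum, and the same law of $N$ consecutive samples.*

*(b) For every $W\ge0$,*
$$N^*\ge c\,\frac{\log p+\sqrt{W\log p}}{\rho^2}.$$

In part (a), an edge is placed in weak frequency bands and cancelled exactly by a minute coherence in the strong bands between them. Part (b) uses Ingster's second-moment method [13].

### 3.2 Sufficient Conditions for Reliable Selection

A sample variance can be dominated by one spectral peak, however long the record is. We use a different measure of scale. For $y=(y[0],\dots,y[n-1])\in\mathbb R^n$ and $M=\lceil n/2\rceil$, let
$$\ell(y)=\frac2M\log\Big|\det\big(y[a+b]\big)_{a,b=0}^{M-1}\Big| .\tag{4}$$
Like a log-variance, it satisfies $\ell(ay)=\ell(y)+\log a^2$. Lemma 4.1 shows that its fluctuations are $O(n^{-1/2})$ for every nondegenerate stationary Gaussian sequence. Log-determinants of Gaussian Hankel pencils were studied for another purpose in [14].

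Given a real or complex data matrix $Z$ with $n$ columns, let $\widehat Q(Z)$ minimize
$$\Xi(Q)=\int\exp\Big\{\frac{c_0n}2\,\psi\big(\ell(\operatorname{Re}u^HZ)-\log u^HQu\big)\Big\}\,d\sigma_Q(u)\tag{5}$$
over $Q\succ0$. Here $c_0=1/6144$, and $\sigma_Q$ is the law of the direction of a Gaussian vector with covariance $Q^{-1}$, real or proper complex according to $Z$. Ties are broken as in Lemma 4.3. Averaging over Gaussian directions is in the spirit of [16]. Put $\hat\gamma(Z)=\gamma_{rs}(\widehat Q(Z))$.

Let $k=2d+1$ and $\epsilon=\tau\rho/k$, where $\tau\le1/100$ is a small absolute constant. For each node set $A$ with $|A|\le k$ and distinct $r,s\in A$, we test for an edge using only the components $x_A$.

If $L\le\epsilon$, apply $\hat\gamma$ to the raw samples and report an edge when $|\hat\gamma|>\rho/2$. Otherwise proceed as follows.

- Set $J=\lceil L/\epsilon\rceil$, $D=8J$, $n=\lfloor N/(2D)\rfloor$, and $\theta_b=(2b-1)/D$ for $b=1,\dots,2J$.
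- With $\mathcal T_m$ the Chebyshev polynomial, form the product of a Fejér kernel and a Dolph window [17],
$$G(\theta)=F_D(\theta)\,\mathcal T_{2\lfloor N/8\rfloor}\Big(\frac{\cos\pi\theta}{\cos(\pi/D)}\Big)=\sum_mg_me^{j2\pi m\theta}.$$
- For each $b$, compute $\hat\gamma_b=\hat\gamma(Z_b)$, where $Z_b$ has columns
$$z_b[i]=\sum_mg_me^{-j2\pi m\theta_b}x_A[iD+m],\qquad0\le i<n .$$
When $D\le N/8$, the degree of $G$ is at most $N/4$, so at most $N$ consecutive samples are used.
- Report an edge when
$$U(\hat\gamma):=\frac1J\sum_{i=1}^J\operatorname{Re}\big(\hat\gamma_{2i-1}\overline{\hat\gamma_{2i}}\big)>\frac{\rho^2}2 .\tag{6}$$

The tests are combined by the support-testing idea of [11]. As the neighborhood of $r$, select a set $\mathcal N\not\ni r$ of size at most $d$ such that, in every tested set $A\supseteq\mathcal N\cup\{r\}$, the reported neighbors of $r$ are exactly $\mathcal N$.

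**Theorem 3.2.** *There is an absolute constant $c_1$ with the following property. Let $0<\delta<1$ and $\lambda=\log(p/\delta)$. If*
$$N\ge c_1d^2\Big(\frac{\lambda}{\rho^2}+\frac{\sqrt{W\lambda}}{\rho^2}+W\log\frac B\rho\Big),\tag{7}$$
*then the scheme errs with probability at most $\delta$ on every process in $\mathcal M$. If $W\le\tau/k$, the first term of (7) suffices and (1) can be replaced by $S(\theta)\succ0$.*

Theorems 3.1 and 3.2 together give the minimax rate.

**Corollary 3.3.** *For $W\ge3300$ and $B\ge1/\rho$,*
$$N^*\asymp\frac{\log p}{\rho^2}+\frac{\sqrt{W\log p}}{\rho^2}+W\log B,$$
*with constants depending only on $d$.*

### 3.3 Selection without a Bound on the Dynamic Range

The obstruction in Theorem 3.1(a) uses an edge that nearly vanishes at some frequencies. Once this is excluded, the dynamic range is free even when the shape varies.

**Theorem 3.4.** *Consider processes of degree at most $d$ whose SDM is integrable, positive definite and satisfies (3). Do not assume (1). Suppose that, at every $\theta$, the condition number of $S(\theta)$ is at most $\kappa$ and every edge has $|\gamma_{rs}(S(\theta))|\ge\rho$. Then some scheme errs with probability at most $\delta$ whenever*
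$$N\ge c(d,\kappa)\,\frac{W+\log\big(p/(\rho\delta)\big)}{\rho^2}.$$

**Discussion.** In the range of Corollary 3.3, the limit $\rho^{-2}\log p$ of [1] is attainable exactly when $W\lesssim\log p$ and $W\log B\lesssim\rho^{-2}\log p$. The conclusion of [1] therefore fails for general processes. It does hold for arbitrarily rough power spectra whose dynamic range is as large as $p^{1/(W\rho^2)}$, provided $W\lesssim\log p$. For $\kappa\ge3$ and $W+\log(1/\rho)\lesssim\log p$, Theorem 3.4 attains the same limit with no bound on the dynamic range.

Condition (3) cannot be replaced by smoothness of the partial coherences. If each component has its own irregular spectrum, order $B\rho^{-2}\log p$ samples can be necessary even when all partial coherences are constant. This is shown at the end of Section 4.1.

## 4. Proofs

### 4.1 Proof of Theorem 3.1

All processes used here have SDM
$$S(\theta)=2f(\theta)\big(I+\beta(\theta)e_re_s^T+\overline{\beta(\theta)}e_se_r^T\big),\tag{8}$$
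where $f$ is even, $1\le f\le B/3$, $|\beta|\le1/2$ and $\beta(-\theta)=\overline{\beta(\theta)}$. Then (1) holds and $|\gamma_{rs}|=|\beta|$. The matrix in parentheses is at least $I/2$, so (3) holds if $\beta$ is $L/2$-Lipschitz.

**(a)** Let $q=\lfloor\log_{16}(B/3)\rfloor$ and $w=\lfloor W/3300\rfloor$. We use the polynomials from the design of maximally flat filters [19],
$$P(z)=\sum_{i<q}\binom{q-1+i}{i}z^i,\qquad h(z)=1-(1-z)^qP(z).$$
Since $P$ is the Taylor polynomial of $(1-z)^{-q}$, the real polynomial $h$ is divisible by $z^q$.

On the unit circle $|P|\le4^q/2$ and $|P'|\le q4^q/2$. Hence
$$|h-1|\le\tfrac12(4|1-z|)^q,\qquad|h'|\le6q(4|1-z|)^{q-1}.$$
In particular $|h-1|\le1/4$ and $|h'|\le6$ when $|1-z|\le1/8$, while $|h|,|h'|\le16^q$ on the whole circle.

Let $\phi$ be the function of $|1-z|$ that equals $1$ on $[0,1/16]$, equals $16^{-q}$ on $[1/8,2]$, and is linear in between. Then $|\phi h|\le5/4$, and $\phi h$ is $26$-Lipschitz in arc length. Also $|\phi h|\ge3/4$ on at least a fraction $1/(16\pi)$ of the circle, so its mean square exceeds $1/100$.

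With $z=e^{j2\pi w\theta}$, set
$$f=1/\phi(z),\qquad\beta=10\rho\,\phi(z)h(z).$$
Then $1\le f\le B/3$, $|\beta|\le1/4$ and $\int|\beta|^2\ge\rho^2$. The Lipschitz constant of $\beta$ is at most $520\pi\rho w\le L/2$. So (8) lies in $\mathcal M$ and has one edge.

Its cross-spectrum is $20\rho\,h(e^{j2\pi w\theta})$, whose Fourier coefficients vanish at all lags $|m|<qw$. For $N\le qw$, the samples therefore have the same covariance, and the same law, as those of the edgeless process with SDM $2fI$.

**(b)** Take $f=1$, $a=2\rho$ and $v=\max(1,\lfloor W/51\rfloor)$. For $1\le i\le v$ let
$$\phi_i(\theta)=F_{2v}\Big(\theta-\frac{2i-1}{4v}\Big)+F_{2v}\Big(\theta+\frac{2i-1}{4v}\Big).$$
These functions are even and nonnegative, sum to one, and have integral $1/v$. For $\omega\in\{\pm1\}^v$ put $\beta_\omega=a\sum_i\omega_i\phi_i$.

We have $|\beta_\omega|\le a$. If $v=1$, then $\beta_\omega$ is constant. Otherwise, Bernstein's inequality for trigonometric polynomials bounds its Lipschitz constant by $4\pi va\le L/2$.

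To check (2), let $\hat\omega$ be the discrete Fourier transform of the $2v$ signs attached to the Fejér kernels, so that $\sum_{m=0}^{2v-1}|\hat\omega(m)|^2=4v^2$. Pairing the lags $m$ and $m-2v$ in Parseval's identity gives
$$\int\beta_\omega^2=\frac{a^2}{4v^2}\sum_{m=0}^{2v-1}|\hat\omega(m)|^2\Big[\Big(1-\frac m{2v}\Big)^2+\Big(\frac m{2v}\Big)^2\Big]\ge\frac{a^2}2\ge\rho^2 .$$

Let $T_i\succeq0$ be the $N\times N$ Toeplitz matrix with symbol $\phi_i$, and $\Gamma_\omega=a\sum_i\omega_iT_i$. Let $\mathcal L_\omega$ be the likelihood ratio against the SDM $2I$. Gaussian integration and $\|\Gamma_\omega\|_2\le a$ give
$$\mathrm E_0\mathcal L_\omega\mathcal L_{\omega'}=\det(I-\Gamma_\omega\Gamma_{\omega'})^{-1}\le\exp\big(a^2\omega^TH\omega'+Na^4\big),$$
where $H_{ii'}=\operatorname{tr}T_iT_{i'}$.

The symmetric matrix $H$ has nonnegative entries and row sums $N/v$. Thus $\omega^TH\omega'\le N$ and $\|H\omega\|^2\le N^2/v$. Average over the signs, using $\cosh y\le e^{y^2/2}$. The averaged ratio $\bar{\mathcal L}$ satisfies
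$$\log\mathrm E_0\bar{\mathcal L}^2\le\min\Big(2a^2N,\ \frac{a^4N^2}{2v}+Na^4\Big).\tag{9}$$

Now place the edge uniformly on one of $\lfloor p/2\rfloor$ disjoint pairs. This mixture has $\chi^2$-divergence $(\mathrm E_0\bar{\mathcal L}^2-1)/\lfloor p/2\rfloor$ from the edgeless law. An error probability of at most $1/4$ forces total variation at least $1/2$, and hence $\chi^2\ge1$. So at $N=N^*$, both terms of the minimum in (9) are at least $\frac12\log p$.

Finally, $N^*\ge v/130$. This follows from (a) if $W\ge3300$ and is trivial otherwise. Therefore
$$2a^2N^*\ge\tfrac12\log p,\qquad131\,a^4(N^*)^2/v\ge\tfrac12\log p .$$
Since $v\ge W/102$, part (b) follows. ∎

*Separate spectra.* Let $f_1,f_2$ be even and $1/N$-periodic, with $(f_1,f_2)=(1,B/3)$ on half of each period and $(B/3,1)$ on the other half. Give each pair of components the spectra $2f_1,2f_2$, and give one pair the cross-spectrum $\pm2\rho\sqrt{f_1f_2}$. Then (1) holds and the partial coherence is constant with modulus $\rho$. The $N$ samples are i.i.d., with correlation of modulus $a\le4\rho/\sqrt B$. The argument above with $v=1$ gives $N\ge cB\rho^{-2}\log p$.

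### 4.2 Three Lemmas

We first record that
$$|\gamma_{rs}(Q)-\gamma_{rs}(Q')|\le4\bar\Delta(Q,Q').\tag{10}$$
Only the case $z=\bar\Delta(Q,Q')\le1$ needs proof. Rescale so that $K=Q^{-1}$ has unit diagonal and $K'=Q'^{-1}$ satisfies $\Delta(K,K')=z$. Then $|K'_{rs}-K_{rs}|$ and $|\sqrt{K'_{rr}K'_{ss}}-1|$ are both at most $e^z-1\le2z$. Since $|\gamma_{rs}(Q')|\le1$, (10) follows.

**Lemma 4.1.** *Let $y$ consist of $n$ consecutive samples of a real, zero-mean, stationary Gaussian sequence, with covariance $T\succ0$. Then $\Phi(T)=\mathrm E\ell(y)$ is finite, $\Phi(aT)=\Phi(T)+\log a$, and*
$$\mathrm P\{|\ell(y)-\Phi(T)|>z\}\le2e^{-c_0n\psi(z)}\qquad(z>0).$$

*Proof.* We start from Carathéodory's representation, which also underlies [15]. The first row of $T$ lies in the convex cone generated by the vectors $(\cos2\pi m\theta)_{0\le m<n}$. It is therefore a nonnegative combination of $n$ of them. In law,
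$$y[t]=\sum_{i=1}^na_i\big(g_i\cos2\pi\theta_it+g_{n+i}\sin2\pi\theta_it\big)$$
with independent standard normal $g_1,\dots,g_{2n}$.

The Hankel matrix of a sinusoid has rank at most two. Hence the determinant in (4) is a polynomial $P(g)$ of degree *at most two in each variable*. It is not identically zero, because $y$ has a density. In particular $\log|P(g)|$ is integrable, and the scaling rule for $\Phi$ follows from that for $\ell$.

Next, for a standard normal $g$ with density $\varphi$ and any $\alpha\in\mathbb C$,
$$\mathrm E|g-\alpha|^{1/2}\;\mathrm E|g-\alpha|^{-1/2}\le4 .\tag{11}$$
If $|\alpha|\le2$, the factors are at most $5^{1/4}$ and $1+4/\sqrt{2\pi}$. If $|\alpha|=2w>2$, the first is at most $5^{1/4}\sqrt w$. Splitting at $|g-\alpha|=w$ bounds the second by $w^{-1/2}+4\sqrt w\varphi(w)\le2w^{-1/2}$. This proves (11).

Fix all variables but one, and let $Y$ be the change in $\log|P|$ when that variable is resampled. Factor the polynomial in that variable, which is almost surely nonzero. Cauchy–Schwarz and (11) give $\mathrm Ee^{Y/4}\le4$. Since $Y$ is symmetric, for $|s|\le1/4$ we get
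$$\mathrm Ee^{sY}=\mathrm E\cosh sY\le1+16s^2\big(\mathrm E\cosh(Y/4)-1\big)\le e^{48s^2}.$$

By Jensen's inequality, the same conditional bound holds for each of the $2n\le4M$ Doob martingale differences of $\log|P|$. Therefore
$$\mathrm P\{|\ell-\Phi|>z\}\le2\exp(192Ms^2-sMz/2).$$
The choice $s=\min(z,1)/768$ bounds this by $2e^{-M\psi(z)/3072}$. ∎

**Lemma 4.2.** *Let $\mathrm P,\mathrm P_0$ be centered Gaussian laws on $\mathbb R^q$ whose covariances are at $\Delta$-distance at most $\eta\le1/4$. For every statistic $V$,*
$$\mathrm E|V|\le e^{q\eta^2/2}(\mathrm E_0|V|^2)^{1/2},\qquad|\mathrm EV-\mathrm E_0V|\le(e^{q\eta^2}-1)^{1/2}(\mathrm E_0|V|^2)^{1/2}.$$

*Proof.* With relative eigenvalues $l_i\in[e^{-\eta},e^\eta]$,
$$\mathrm E_0(d\mathrm P/d\mathrm P_0)^2=\prod_i\big(1-(l_i-1)^2\big)^{-1/2}\le e^{q\eta^2}.$$
Both claims follow by Cauchy–Schwarz. ∎

**Lemma 4.3.** *Let $Z=C^{1/2}Z_0$, with $C\succ0$, have at most $k$ rows and $n\ge128k/c_0$ columns. Suppose the rows of $Z_0$ are i.i.d. zero-mean stationary Gaussian sequences, real or proper complex, with positive definite covariance. Put $\gamma=\gamma_{rs}(C)$. For an absolute constant $c_2>0$,*
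$$\mathrm E\exp\Big(\frac{c_2n}k|\hat\gamma(Z)-\gamma|^2\Big)\le2,\qquad|\mathrm E\hat\gamma(Z)-\gamma|\le\frac{|\gamma|}{100}+4e^{-c_2n/k}.$$

*Proof.* The bounds weaken as $k$ grows, so assume there are exactly $k$ rows. Let $T$ be the covariance of the real part of a row of $Z_0$, and let $Q_*=e^{\Phi(T)}C$. For fixed $u$, the sequence $\operatorname{Re}u^HZ$ has covariance $(u^HCu)T$. Lemma 4.1 and Fubini's theorem give $\mathrm E\,\Xi(Q_*)\le3$.

**I. Distant matrices cannot both fit.** Let $z=\Delta(Q,Q')$. By Cauchy–Schwarz,
$$\sqrt{\Xi(Q)\Xi(Q')}\ge\int\exp\Big\{\frac{c_0n}4\psi\Big(\frac12\log\frac{u^HQ'u}{u^HQu}\Big)\Big\}\sqrt{d\sigma_Q\,d\sigma_{Q'}} .$$
The right side is symmetric in $Q,Q'$ and invariant under a change of basis. So we may take $Q=I$, $Q'\succeq e^{-z}I$, and $Q'u_0=e^zu_0$ for a unit vector $u_0$.

View $Q'$ as a real matrix of dimension $q\le2k$. Then
$$\frac{d\sigma_{Q'}}{d\sigma_I}(u)=(\det Q')^{1/2}(u^HQ'u)^{-q/2}\ge e^{-2kz}.$$
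The cap $\|u-u_0\|\le1/2$ has uniform measure at least $5^{-2k}$, because the sphere has a $\frac12$-net of size at most $5^q$. On this cap $|u_0^Hu|^2\ge3/4$, so $\log u^HQ'u\ge z/2$ by concavity. Hence
$$\sqrt{\Xi(Q)\Xi(Q')}\ge5^{-2k}\exp\big(c_0n\psi(z)/64-kz\big).\tag{12}$$

**II. Existence and equivariance.** By Fatou's lemma $\Xi$ is lower semicontinuous. By (12) with $Q'=Q_*$, its sublevel sets are almost surely compact, so a minimizer exists.

For invertible $H$, replacing $(Z,Q)$ by $(HZ,HQH^H)$ preserves $\Xi$. To break ties, let $Z_1$ be the first $k$ columns of $Z$. Take the lexicographically first minimizer $\widetilde Q$ for the data $Z_1^{-1}Z$, and set $\widehat Q=Z_1\widetilde QZ_1^H$. Then $\widehat Q(HZ)=H\widehat Q(Z)H^H$.

**III. Concentration.** Put $z=\Delta(\widehat Q,Q_*)$. Use (12), $\Xi(\widehat Q)\le\Xi(Q_*)$ and $z\le1+\psi(z)$ to get
$$\mathrm Ee^{c_0n\psi(z)/128}\le3(25e)^k\le2^{8k}.$$
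Jensen's inequality gives
$$\mathrm E\exp\big(c_0n\psi(z)/(1024k)\big)\le2.\tag{13}$$
By (10) and $|\hat\gamma-\gamma|\le2$, we have $|\hat\gamma-\gamma|^2\le16\psi(z)$. This proves the first claim.

**IV. Bias.** Let $\Omega=e^{\Phi(T)}\widehat Q(Z_0)^{-1}$. Then $\Delta(\Omega,I)=z$, and the law of $\Omega$ is invariant under orthogonal or unitary conjugation, respectively. Let $a,b$ be the unit vectors along $C^{-1/2}e_r$ and $C^{-1/2}e_s$. Then $b=\gamma a+b_\perp$ with $b_\perp\perp a$, and
$$\hat\gamma=\frac{a^H\Omega b}{\sqrt{a^H\Omega a\;b^H\Omega b}} .$$
Let $\hat\gamma'$ be the same expression with $b$ replaced by $b'=\gamma a-b_\perp$. Conjugating $\Omega$ by $2aa^H-I$ shows that $\mathrm E\hat\gamma'=\mathrm E\hat\gamma$.

Write $\alpha,\beta,\beta'$ for the quadratic forms of $\Omega$ at $a,b,b'$, and let $w=a^H\Omega b_\perp$. Then $\beta-\beta'=4\operatorname{Re}(\bar\gamma w)$ and
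$$\frac{\hat\gamma+\hat\gamma'}2=\frac{\gamma\sqrt\alpha}2\big(\beta^{-1/2}+\beta'^{-1/2}\big)+\frac w{2\sqrt\alpha}\big(\beta^{-1/2}-\beta'^{-1/2}\big).$$
For $z\le1$ this equals $\gamma+O(z|\gamma|)$. It is therefore within $|\gamma|/100$ of $\gamma$ when $z$ is below a small constant. By (13), the complementary event has probability at most $2e^{-cn/k}$, and there the error is at most $2$. ∎

### 4.3 Proof of Theorem 3.2

**I. Reduction to one test.** Suppose $A\supseteq\mathcal N(r)\cup\{r\}$. By the Schur complement formula, row $r$ of $(S_A)^{-1}$ agrees on $A$ with row $r$ of $S^{-1}$, and the diagonal entries of $(S_A)^{-1}$ do not exceed those of $S^{-1}$. Consequently
$$\gamma(\theta):=\gamma_{rs}(S_A(\theta))$$
vanishes if $s\notin\mathcal N(r)$, and otherwise has modulus at least $|\gamma_{rs}(S(\theta))|$.

If all tests on such sets are correct, then $\mathcal N(r)$ passes the selection rule. Any other candidate $\mathcal N$ fails on $A=\mathcal N\cup\mathcal N(r)\cup\{r\}$. There are at most $p^k$ tests, so it suffices to bound the error of each such test by $e^{-k\lambda}$.

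Fix one test and write $S$ for $S_A$, which inherits (1) and (3). We choose $\tau$ small first and $c_1$ large afterwards.

**II. The case $L\le\epsilon$.** Let $f(\theta)$ be the geometric mean of the extreme eigenvalues of $S(0)^{-1}S(\theta)$. It is even and positive, and $\Delta(f(\theta)S(0),S(\theta))\le\epsilon$ by (3). Lemma 4.3 applies to the SDM $fS(0)$, so Lemma 4.2 gives
$$\mathrm P\{|\hat\gamma-\gamma(0)|>\rho/4\}\le\sqrt2\exp\Big(\frac{N\rho^2}k\Big(\frac{\tau^2}2-\frac{c_2}{32}\Big)\Big)\le e^{-k\lambda}.$$
For a non-edge $\gamma(0)=0$. For an edge, (10) gives $|\gamma(0)|\ge\rho-4\epsilon>3\rho/4$. This settles the case without using (1) or the last two terms of (7).

From now on $L>\epsilon$, so $J\le2kW/\tau$. Put $\nu=n/k$, which is of order $N/(kJ)$. Condition (7) gives
$$\nu\ge c_3\log(B/\rho),\qquad\Lambda:=J\min(\nu\rho^2,\nu^2\rho^4)\ge c_3k\lambda,\tag{14}$$
where $c_3$ can be made arbitrarily large by increasing $c_1$. In particular $D\le N/8$ and $n\ge128k/c_0$.

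**III. Leakage.** If $\theta$ is at distance at least $1/D$ from the integers, then $|G(\theta)|\le F_D(\theta)$. If $|\theta|\le1/(2D)$, then $F_D(\theta)\ge4/\pi^2$ and
$$\frac{\cos\pi\theta}{\cos(\pi/D)}\ge1+\frac3{2D^2}\ge\cosh\frac1D .$$
Since $\mathcal T_m(\cosh y)=\cosh my$, it follows that $G(\theta)\ge e^{n/2}/7$ on this interval.

In the spectral representation $x_A[t]=\int e^{j2\pi\theta t}d\zeta(\theta)$,
$$z_b[i]=\int G(\theta-\theta_b)e^{j2\pi\theta iD}d\zeta(\theta).$$
Let $z_b^0[i]$ be the same integral restricted to $I_b=(\theta_b-1/D,\theta_b+1/D)$. These intervals tile $(0,1/2)$, so the resulting matrices $Z_b^0$ are independent and proper.

Consider an arbitrary real linear functional $V=\operatorname{Re}\sum_{b,i}a_b[i]^Hz_b[i]$, and let $V^0$ be its counterpart for $z^0$. The function $\alpha_b(\theta)=\sum_ia_b[i]e^{-j2\pi\theta iD}$ has period $1/D$, and $\|\alpha_b\|^2$ integrates to $\|a_b\|^2/D$ over a period. Since $S\succeq I$,
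$$\operatorname{Var}V^0\ge\frac{e^n}{98D}\sum_b\|a_b\|^2 .$$
Since $S\preceq BI$ and the translates of $F_D$ sum to one,
$$\operatorname{Var}(V-V^0)\le B\int\Big(\sum_bF_D(\theta-\theta_b)\|\alpha_b\|\Big)^2\le B\sum_b\int F_D(\theta-\theta_b)\|\alpha_b\|^2=\frac BD\sum_b\|a_b\|^2 .$$
Hence the real covariances of $(Z_b)_b$ and $(Z_b^0)_b$ are at $\Delta$-distance at most
$$\eta=40\sqrt B\,e^{-n/2},$$
which is below $1/4$ by (14). Their dimension is at most $4knJ$.

**IV. The test without leakage.** In this step, let $\hat\gamma_b$ be computed from $Z_b^0$, and put $\gamma_b=\gamma(\theta_b)$. By (3), on $I_b$ the SDM is within $\Delta$-distance $\epsilon$ of $f_b(\theta)S(\theta_b)$ for a positive scalar function $f_b$. Under that replacement, $Z_b^0$ satisfies Lemma 4.3 with $C=S(\theta_b)$. Since $kn\epsilon^2=\tau^2\nu\rho^2$, Lemma 4.2 gives
$$\mathrm E\exp\big(\tfrac12c_2\nu|\hat\gamma_b-\gamma_b|^2\big)\le\sqrt2\,e^{\tau^2\nu\rho^2}.\tag{15}$$
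When $\tau^2\nu\rho^2\le1$, the second part of Lemma 4.2, applied to $\hat\gamma_b-\gamma_b$, also gives
$$|\mathrm E\hat\gamma_b-\gamma_b|\le|\gamma_b|/100+4e^{-c_2\nu}+O(\tau\rho).\tag{16}$$

For vectors indexed by $b$, use the norm $\|v\|^2=\frac1{2J}\sum_b|v_b|^2$. The symmetric real bilinear form associated with (6) satisfies $|U(v,v')|\le\|v\|\|v'\|$. Put $g=\max(\|\gamma\|,\rho)$.

For a non-edge, $U(\gamma)=0$ and $g=\rho$. For an edge, (3), (10) and the evenness of $|\gamma(\theta)|$ give
$$\|\gamma\|\ge\rho-\epsilon,\qquad U(\gamma)=\|\gamma\|^2-\frac1{2J}\sum_i|\gamma_{2i-1}-\gamma_{2i}|^2\ge\|\gamma\|^2-\epsilon^2 .$$
In both cases the test is correct provided
$$|U(\hat\gamma)-U(\gamma)|\le g^2/4.\tag{17}$$

Suppose first that $\tau^2\nu\rho^2>1$. Independence and (15) give
$$\mathrm P\{\|\hat\gamma-\gamma\|>\rho/10\}\le\exp\big(2J\nu\rho^2(2\tau^2-c_2/200)\big)\le e^{-c\Lambda}.$$
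Outside this event (17) holds.

Suppose instead that $\tau^2\nu\rho^2\le1$. Write $\hat\gamma=m+\xi$ with $m=\mathrm E\hat\gamma$. By (14) and (16), $\|m-\gamma\|\le g/50$, so $|U(m)-U(\gamma)|\le g^2/20$.

By (15), the $\xi_b$ are independent and centered, with sub-Gaussian norm $O(\nu^{-1/2})$. The products $\operatorname{Re}(\xi_{2i-1}\overline{\xi_{2i}})$ are therefore independent and centered, with sub-exponential norm $O(1/\nu)$. The inequalities of Hoeffding and Bernstein [20, Ch. 2] give
$$\mathrm P\{2|U(m,\xi)|>g^2/10\}\le2e^{-cJ\nu g^2},\qquad\mathrm P\{|U(\xi)|>\rho^2/10\}\le2e^{-c\Lambda}.$$
Since $U(\hat\gamma)=U(m)+2U(m,\xi)+U(\xi)$, (17) holds outside these two events.

In either regime, the test applied to $(Z_b^0)_b$ errs with probability at most $4e^{-c\Lambda}$.

**V. Restoring leakage.** By Step III and Lemma 4.2, the actual test errs with probability at most
$$2\exp\big(2knJ\eta^2-c\Lambda/2\big).$$
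We have $\Lambda\ge J\rho^4$ and $kn\eta^2\le1600Bn^2e^{-n}$. By (14), the latter is an arbitrarily small multiple of $\rho^4$ when $c_3$ is large. The error is thus at most $2e^{-c\Lambda/4}\le e^{-k\lambda}$. ∎

### 4.4 Proof of Theorem 3.4

Without (1), the leakage bound above is unavailable. We instead construct two filters whose output spectra have a *constant ratio*, so that the power spectrum cancels in (4). The resulting tests are combined in a tournament in the manner of Le Cam and Birgé [18]. Constants in this proof may depend on $d$ and $\kappa$.

By Step I of Section 4.3, it suffices to test $\gamma\equiv0$ against $\inf_\theta|\gamma(\theta)|\ge\rho$ on a fixed set $A$, with error at most $e^{-k\lambda}$.

Write $S_A=fC$ with $f=\operatorname{tr}S_A$. The function $C$ is periodic and conjugate-symmetric, has eigenvalues in $[1/(k\kappa),1]$, and is $2L$-Lipschitz for $\Delta$. Let $\mathcal C_0$ and $\mathcal C_1$ be the sets of such functions satisfying the two hypotheses. For a small constant $\tau'$, choose a $\tau'\rho$-net inside each set for the distance $\sup_\theta\Delta$.

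Uniformly bounded $L$-Lipschitz functions on $[0,1]$ have $\varepsilon$-entropy $O(L/\varepsilon+\log(1/\varepsilon))$ in the supremum norm [21]. The nets can therefore be taken to have size $\exp O(W+\log(1/\rho))$.

**I. Filters for one pair.** Fix net points $C_0\in\mathcal C_0$ and $C_1\in\mathcal C_1$, with inverses $K_0,K_1$. At each frequency set
$$a=K_0e_r,\qquad b=K_1\Big(e_s-\frac{(K_1)_{rs}}{(K_1)_{rr}}e_r\Big).$$
Since $a_s=0$ and $b_r=0$,
$$a^HC_0b=0,\qquad a^HC_1b=-\frac{(K_0)_{rr}(K_1)_{rs}}{(K_1)_{rr}} .$$
The norms of $a$ and $b$ are bounded above and below. Rescale them so that $a^HC_1a=b^HC_1b=1$. Then $\chi=a^HC_1b$ is $O(L)$-Lipschitz, and $|\chi|\ge2\rho'$ everywhere, where $\rho'=c\rho$.

Let $h\in(0,1)$ solve $2h/(1+h^2)=\rho'/|\chi|$, and put
$$u_\pm=a\pm h\,\frac{\bar\chi}{|\chi|}\,b .$$
Then $u_\pm^HC_1u_\pm=(1+h^2)(1\pm\rho')$. At every frequency, therefore,
$$\frac{u_+^HC_0u_+}{u_-^HC_0u_-}=1,\qquad\frac{u_+^HC_1u_+}{u_-^HC_1u_-}=\frac{1+\rho'}{1-\rho'}.\tag{18}$$

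Because $\rho'/|\chi|\le1/2$, the functions $u_\pm$ are $O(W)$-Lipschitz, with norms bounded above and below. They are also conjugate-symmetric. By Jackson's theorem, they lie within $O(W/N)\le\tau'\rho$ of trigonometric polynomials $\tilde u_\pm$ with real coefficients and degree at most $N/4$.

Filtering the data with $\tilde u_\pm^H$ gives real stationary sequences $y_\pm$ of a common length $n\ge N/2$. Their spectra are $f\,\tilde u_\pm^HC\tilde u_\pm$. Say that $C_1$ *beats* $C_0$ if $\ell(y_+)-\ell(y_-)>\rho'$.

**II. Error of one comparison.** Suppose the true $C$ is within $\tau'\rho$ of $C_i$. Let $T_\pm$ be the Toeplitz matrices with symbols $f\,u_\pm^HC_iu_\pm$. The covariance of $y_\pm$ is within $\Delta$-distance $O(\tau'\rho)$ of $T_\pm$, whatever $f$ is. For small $\tau'$, Lemmas 4.1 and 4.2 give
$$\mathrm P\{|\ell(y_\pm)-\Phi(T_\pm)|>\rho'/4\}\le\sqrt2\exp\big(O(n\tau'^2\rho^2)-c_0n\rho'^2/32\big)\le\sqrt2\,e^{-cN\rho^2}.$$
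By (18) and the scaling rule for $\Phi$, the difference $\Phi(T_+)-\Phi(T_-)$ equals $0$ if $i=0$ and is at least $2\rho'$ if $i=1$. So the comparison goes the wrong way with probability at most $3e^{-cN\rho^2}$.

**III. The tournament.** Report an edge if some net point of $\mathcal C_1$ beats every net point of $\mathcal C_0$. Consider only the comparisons involving the net point nearest to $C$ within the true hypothesis. If they are all correct, then for an edge this point beats every opponent, and for a non-edge no opponent beats it.

By the union bound, the error is at most
$$3\exp\big(O(W+\log(1/\rho))-cN\rho^2\big).$$
This is at most $e^{-k\lambda}$ under the stated condition on $N$. ∎

## 5. Conclusions

Reliable graphical model selection needs no regularity of the power spectrum. For bounded degree, the sample-size is governed by the i.i.d. cost $\rho^{-2}\log p$, the cost $\rho^{-2}\sqrt{W\log p}$ of a varying shape, and the leakage cost $W\log B$. For well-conditioned shapes, the last of these disappears when edges are active at all frequencies.

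Several questions remain open. The bounds differ by a factor of order $d^2$, and the last term has $\log(B/\rho)$ against $\log B$, which matters only when $B<1/\rho$. We do not know whether $W$ in Theorem 3.4 can be improved to $\sqrt{W\log p}$ in the term scaling with $\rho^{-2}$. The schemes are information-theoretic: they assume exact observations, and we have not optimized their constants or running time.
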